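# A SHORT PROOF OF STRONG CONVERGENCE OF A VISCOSITY RELAXED ALTERNATING CQ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Wang proved that a viscosity version of a relaxed alternating CQ algorithm converges strongly for consistent split equality problems with level-set constraints. We give a short, self-contained proof of their theorem, under their assumptions on the subdifferentials, the step size and the monotone parameter sequences. The proof uses one energy recursion and needs no preliminary bound on the iterates. It also allows any contraction constant below $1$, instead of below $1/\sqrt2$.

**Keywords.** Alternating CQ algorithm; Split equality problem; Strong convergence; Viscosity approximation.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split equality problem (SEP) of Moudafi [7] asks for a point of
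$$\Omega=\{(x,y)\in C\times Q: Ax=By\}.\tag{1.1}$$
His alternating CQ algorithm updates $x$ first and uses the new value to update $y$. In [6] he treated level sets
$$C=\{x:c(x)\le0\},\qquad Q=\{y:q(y)\le0\},$$
where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and subdifferentiable, and $\partial c,\partial q$ are bounded on bounded sets. We work in this setting throughout. At the iterate $(x_n,y_n)$, the sets $C,Q$ are replaced by the larger sets
$$\begin{aligned}
C_n&=\{x:c(x_n)+\langle\zeta_n,x-x_n\rangle\le0\},&&\zeta_n\in\partial c(x_n),\\
Q_n&=\{y:q(y_n)+\langle\xi_n,y-y_n\rangle\le0\},&&\xi_n\in\partial q(y_n),
\end{aligned}\tag{1.2}$$
whose projections are explicit. The convergence obtained in [6, 7] is weak.

Gao and Liu [3] obtained strong convergence for a relaxed alternating method with fixed anchors. Zhang, Zhang and Wang [12] replaced the anchors by contractions, following the viscosity method [5]. Their proof of [12, Theorem 3.2], the only one we know, derives an energy recursion to bound the iterates. It then derives a second recursion, shows that its remainder has a finite upper limit, and transfers weak limits through four auxiliary sequences. Li, Tan and Zhou [4] also use separate estimates for boundedness and convergence in their study of a simultaneous method. In both papers, the boundedness estimate requires contraction constants below $1/\sqrt2$.

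Our proof needs only one recursion. We write the iteration as a single step in $H_1\times H_2$, expand its squared norm, and keep a negative quadratic term in the remainder. At indices where the remainder is positive, this term bounds the iterates, and these are the only indices that need to be examined. The boundedness recursion, the finiteness argument and the analysis of auxiliary sequences all become unnecessary.

The other ingredients are known. The energy $\Gamma_n$ is that of [12], and its telescoping correction comes from Moudafi [6, 7]; compare [1]. Putting the residual divided by $\alpha_n$ into the remainder is also done in [12]; compare [9] and [8, Lemma 2.2]. Viewing the viscosity term as a small descent step for $I-f$ follows Yamada [11]. The treatment of the sets (1.2) goes back to Fukushima [2], and our last step is the usual proof of a special case of Xu's lemma [10].

## 2. Preliminaries

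Let $H$ be a real Hilbert space, and write $\rightharpoonup$ for weak convergence. The projection onto a nonempty closed convex set $S\subset H$ is characterized by
$$p=P_Sz\iff p\in S\ \text{ and }\ \langle z-p,v-p\rangle\le0\quad\forall v\in S.\tag{2.1}$$
Taking $v=0$ gives
$$\langle z-P_Sz,z\rangle\ge\|z-P_Sz\|^2\qquad\text{if }0\in S.\tag{2.2}$$
For $a,b\in H$ and weights $t_1,t_2>0$, the Cauchy–Schwarz inequality gives
$$\|a+b\|^2\le(t_1+t_2)\Big(\frac{\|a\|^2}{t_1}+\frac{\|b\|^2}{t_2}\Big).\tag{2.3}$$
We also use Banach's contraction principle and the fact that a bounded sequence in $H$ has a weakly convergent subsequence.

## 3. Main Results

Assume that $\Omega\ne\emptyset$ and that the following conditions hold.

- $(c_1)$ The maps $f_1:H_1\to H_1$ and $f_2:H_2\to H_2$ are contractions with constants at most $\beta\in(0,1)$.
- $(c_2)$ The operators $A,B$ are bounded and linear, with adjoints $A^*,B^*$.
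- $(c_3)$ With $L=\max\{\|A\|^2,\|B\|^2,2\}$, we have $0<\tau<\frac1{1+L}$, and there is a number $\eta$ with $\frac{\tau L}{1-\tau L}<\eta<\frac{1+\tau}{1-\tau}$.

These are the conditions of [12], except that $\beta<1/\sqrt2$ is required there.

**Algorithm 3.1** ([12]). Let $\{\alpha_n\},\{\rho_n\}\subset(0,1)$ be non-increasing, with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Starting from any $(x_0,y_0)\in H_1\times H_2$, compute
$$\begin{cases}
u_n=x_n-[(1-\tau)(x_n-P_{C_n}x_n)+\tau A^*(Ax_n-By_n)],\\
x_{n+1}=\alpha_nf_1(x_n)+(1-\alpha_n)[\rho_nx_n+(1-\rho_n)u_n],\\
v_n=y_n-[(1-\tau)(y_n-P_{Q_n}y_n)-\tau B^*(Ax_{n+1}-By_n)],\\
y_{n+1}=\alpha_nf_2(y_n)+(1-\alpha_n)[\rho_ny_n+(1-\rho_n)v_n].
\end{cases}\tag{3.1}$$

Give $H_1\times H_2$ its product inner product. Write $z_n=(x_n,y_n)$ and $f(x,y)=(f_1(x),f_2(y))$, so that $f$ is a $\beta$-contraction.

**Theorem 3.2.** *Suppose that $\Omega\neq\emptyset$ and that $(c_1)$–$(c_3)$ hold. Then the variational inequality*
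$$\langle z^*-f(z^*),z-z^*\rangle\ge0\qquad\forall z\in\Omega\tag{3.2}$$
*has exactly one solution $z^*=(x^*,y^*)\in\Omega$, and the sequence $\{z_n\}$ of Algorithm 3.1 converges strongly to $z^*$.*

*Proof.* **Step 1. Reduction to $z^*=0$.**

Being subdifferentiable, $c$ and $q$ are lower semicontinuous, so the convex set $\Omega$ is closed. By (2.1), the solutions of (3.2) are the fixed points of the contraction $P_\Omega f$. Hence there is exactly one.

Move the origin to $z^*$: replace $z_n$, $f$, $c$, $q$ by $z_n-z^*$, $f(\cdot+z^*)-z^*$, $c(\cdot+x^*)$, $q(\cdot+y^*)$. Since $Ax^*=By^*$, this preserves (3.1) and the hypotheses. We may therefore assume that $z^*=0$. Then $0\in C_n$ and $0\in Q_n$ for all $n$, and
$$\langle f(0),z\rangle\le0\qquad\forall z\in\Omega.\tag{3.3}$$

**Step 2. The energy recursion.**

Define the residuals
$$d_n=z_n-(P_{C_n}x_n,P_{Q_n}y_n),\qquad r_n=Ax_n-By_n,\qquad s_n=Ax_{n+1}-By_n,$$
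and put $R_n=2(1-\tau)\|d_n\|^2+\tau\|r_n\|^2+\tau\|s_n\|^2$. The sequence $\lambda_n=(1-\alpha_n)(1-\rho_n)\in(0,1)$ is non-decreasing, and (3.1) reads
$$z_{n+1}=z_n+\alpha_nh_n-\lambda_ng_n,\tag{3.4}$$
where $h_n=f(z_n)-z_n$ and $g_n=(1-\tau)d_n+\tau(A^*r_n,-B^*s_n)$. We estimate the three terms that arise on squaring (3.4).

First, with $\mu=1-\beta$, the contraction property gives
$$\langle h_n,z_n\rangle\le\langle f(0),z_n\rangle-\mu\|z_n\|^2.\tag{3.5}$$

Second, $\langle d_n,z_n\rangle\ge\|d_n\|^2$ by (2.2), while
$$\begin{aligned}
2\langle r_n,Ax_n\rangle&=\|r_n\|^2+\|Ax_n\|^2-\|By_n\|^2,\\
-2\langle s_n,By_n\rangle&=\|s_n\|^2+\|By_n\|^2-\|Ax_{n+1}\|^2.
\end{aligned}$$
Therefore
$$2\langle g_n,z_n\rangle\ge R_n+\tau\|Ax_n\|^2-\tau\|Ax_{n+1}\|^2.\tag{3.6}$$

Third, clearing denominators in $\frac{\tau L}{1-\tau L}<\frac{1+\tau}{1-\tau}$ gives $2\tau L<1+\tau$, that is,
$$\theta:=\Big(\frac{1-\tau}2+\tau L\Big)^{1/2}<1.$$
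By (2.3) with weights $\frac{1-\tau}2$ and $\tau L$, we have $\|g_n\|^2\le\theta^2R_n$. Also $\|h_n\|\le\|f(0)\|+2\|z_n\|$. Thus (2.3) with weights $1-\theta$ and $\theta$, together with $\lambda_n^2\le\lambda_n$, gives
$$\|\alpha_nh_n-\lambda_ng_n\|^2\le K\alpha_n^2(1+\|z_n\|^2)+\theta\lambda_nR_n,\qquad K=\frac{\|f(0)\|^2+4}{1-\theta}.\tag{3.7}$$

Now let $\Gamma_n=\|z_n\|^2-\tau\lambda_n\|Ax_n\|^2$, so that
$$(1-\tau L)\|z_n\|^2\le\Gamma_n\le\|z_n\|^2.\tag{3.8}$$
Square (3.4), insert (3.5)–(3.7), and use $\lambda_0\le\lambda_n\le\lambda_{n+1}$. With $\kappa=(1-\theta)\lambda_0>0$, we obtain
$$\begin{aligned}
\Gamma_{n+1}&\le\|z_{n+1}\|^2-\tau\lambda_n\|Ax_{n+1}\|^2\\
&\le\Gamma_n+2\alpha_n\langle f(0),z_n\rangle-2\mu\alpha_n\|z_n\|^2+K\alpha_n^2(1+\|z_n\|^2)-\kappa R_n.
\end{aligned}$$
Apply $\Gamma_n\le\|z_n\|^2$ to only half of the term $-2\mu\alpha_n\|z_n\|^2$. This yields
$$\Gamma_{n+1}\le(1-\mu\alpha_n)\Gamma_n+\alpha_n\delta_n,\tag{3.9}$$
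where
$$\delta_n=2\langle f(0),z_n\rangle-\mu\|z_n\|^2+K\alpha_n(1+\|z_n\|^2)-\frac{\kappa R_n}{\alpha_n}.$$

**Step 3. $\limsup_n\delta_n\le0$.**

Suppose instead that $\delta_n\ge\varepsilon>0$ along a subsequence. In this step, $n$ runs only through that subsequence. Once $K\alpha_n\le\mu/2$, the inequality $\delta_n>0$ implies
$$\frac\mu2\|z_n\|^2+\frac{\kappa R_n}{\alpha_n}\le2\|f(0)\|\,\|z_n\|+\frac\mu2.$$
Hence the $z_n$ are bounded, and then $R_n=O(\alpha_n)$. In particular, $d_n\to0$ and $r_n\to0$.

Pass to a further subsequence with $z_n\rightharpoonup\hat z=(\hat x,\hat y)$. Since $r_n\rightharpoonup A\hat x-B\hat y$, we have $A\hat x=B\hat y$. Fix $\zeta\in\partial c(\hat x)$. As $P_{C_n}x_n\in C_n$ and the $\zeta_n$ are bounded,
$$c(\hat x)\le c(x_n)+\langle\zeta,\hat x-x_n\rangle\le\|\zeta_n\|\,\|d_n\|+\langle\zeta,\hat x-x_n\rangle\to0.$$
So $\hat x\in C$, and the same argument with $q$ gives $\hat y\in Q$. Thus $\hat z\in\Omega$, and (3.3) gives the contradiction
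$$\varepsilon\le\delta_n\le2\langle f(0),z_n\rangle+K\alpha_n(1+\|z_n\|^2)\to2\langle f(0),\hat z\rangle\le0.$$

**Step 4. $z_n\to0$.**

Given $\varepsilon>0$, choose $m$ such that $\delta_n\le\mu\varepsilon$ for all $n\ge m$. For these $n$, (3.9) gives $\Gamma_{n+1}-\varepsilon\le(1-\mu\alpha_n)(\Gamma_n-\varepsilon)$. Since $\sum_n\alpha_n=\infty$,
$$\Gamma_{n+1}-\varepsilon\le(\Gamma_m-\varepsilon)\prod_{k=m}^n(1-\mu\alpha_k)\to0.$$
Hence $\limsup_n\Gamma_n\le0$. As $\tau L<1$, (3.8) shows that $z_n\to0$. $\square$

**Remark 3.3.** The number $\eta$ does not occur in Algorithm 3.1, but its existence is a real hypothesis, both in [12] and here. The following example, which is independent of the proof, shows that $0<\tau<1/(1+L)$ alone does not suffice.

Take $H_1=H_2=H_3=\mathbb C\cong\mathbb R^2$, $\omega=e^{i\pi/4}$ and $D=\{\sigma:1\le\operatorname{Re}\sigma\le2,\ |\operatorname{Im}\sigma|\le1\}$. Define the convex Lipschitz functions
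$$c(x)=\max_{k\in\{0,1,2,3\},\ \sigma\in D}\big(1+\langle i^k\sigma,x-i^k\rangle\big),\qquad q(y)=c(\bar\omega y).$$
Then $c(0)=q(0)=0$. Since $|\operatorname{Im}\sigma|\le\operatorname{Re}\sigma$ on $D$, we have $c(i^n)=1$, and hence $i^nD\subset\partial c(i^n)$. For $a\ge2$, let
$$A=B=aI,\qquad\tau=\frac1{a^2+2}<\frac1{1+L},\qquad f=0,\qquad\alpha_n=\rho_n=\frac1{n+a}.$$
Note that $0\in\Omega$. With $\lambda_n=(1-\alpha_n)^2$ and $a$ large, define $\sigma_n$ by
$$1-\alpha_n-\lambda_n\big[(1-\tau)/\bar\sigma_n+\tau a^2(1-\omega)\big]=i.\tag{3.10}$$
As $a\to\infty$, we have $1/\bar\sigma_n\to\omega-i$ uniformly in $n$. Thus $\sigma_n$ tends uniformly to $(1+\sqrt2-i)/2$, an interior point of $D$. Fix $a$ so large that every $\sigma_n$ lies in $D$.

If $z_n=i^n(1,\omega)$, we may choose the subgradients $\zeta_n=\sigma_nx_n$ and $\xi_n=\sigma_ny_n$, which give $d_n=z_n/\bar\sigma_n$. Then (3.1) and (3.10) give first $x_{n+1}=ix_n=\omega y_n$ and then $y_{n+1}=iy_n$. The run starting at $(1,\omega)$ therefore has period four and does not converge.
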